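# Collaborative Safety near Stable Network Trajectories: One-Bit Alarms, Warning Times, and the Price of Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a dynamically coupled network often need help to stay safe, and helping one agent can endanger another. We study nonlinear networks with node-level constraints and compact convex input sets that follow an exponentially stable nominal trajectory under small additive disturbances. Suppose that a centralized controller that knows the future disturbance can keep every node safe. We show that a decentralized algorithm exchanging one-bit alarms does the same, with the same headroom and effort, against disturbances smaller by a constant factor. Its control signals are computed offline, and neither the factor nor the communication radius depends on the graph. We also determine when safety is possible with effort proportional to the disturbance. If $s_*$ is the least real growth rate at which the nodes' needs interfere, then a small relative headroom $\eta$ requires an advance warning of $(1/s_*+o(1))\ln(1/\eta)$. If interference is avoided with margin $\varepsilon$ over a sufficient range of rates, the worst-case gain is $\exp(\Theta(\varepsilon^{-2}))$. We apply these results to networked susceptible-infected-susceptible (SIS) models.

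**Keywords:** Network analysis and control · Safety-critical control · Cooperative control · Constrained control

## 1 Introduction

Power grids, traffic networks, and health systems are commonly operated close to their limits. When a disturbance arrives, a node whose own input is saturated must rely on other nodes, whose actions spread through the coupling and affect still others. A designer needs to know whether all nodes can be kept safe at once, and how much is lost when there is no central coordinator.

One approach builds invariant sets from structured controllers or assume-guarantee contracts [Sadraddini and Belta, 2017; Chen et al., 2020]. Butler and Paré [2023, 2025] instead let nodes request help through second-order barrier conditions. Their analysis assumes that requests are *weakly non-interfering* and that the state is not terminally infeasible, and their 2023 paper leaves influence beyond one hop open. Related methods solve coupled barrier inequalities by distributed optimization [Tan et al., 2025; Butler et al., 2026] or approximate a centralized filter locally [Dall'Anese, 2026]. These methods enforce chosen barrier conditions. They do not compare collaboration with the best possible controller.

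Limits that hold for every controller are known in time-invariant settings. A real unstable zero forces a trade-off between undershoot and settling time [Middleton, 1991; Lau et al., 2003], and such zeros are the obstruction to a nonnegative scalar impulse response [Darbha, 2003]. Real eigenvalue tests describe controllability under conic constraints for certain classes of linear systems [Heemels and Camlibel, 2007; Kaba and Camlibel, 2015]. Real roots also determine how fast an investor can grow without borrowing [Cantor and Lippman, 1983]. We owe to this literature the idea of testing one-sided constraints at real rates. For barrier-based filters, minimum-phase conditions are studied by Choi et al. [2025] and Mousavi et al. [2026].

In this work, we treat nonlinear networks along any exponentially stable trajectory, with small disturbances acting on all state coordinates. We find the exact asymptotic warning time needed for safety at finite gain (Theorem 1), and the worst-case gain up to a constant in the exponent (Theorem 2). We then prove that one-bit collaboration, using signals computed offline, tolerates a constant fraction of the disturbance that any controller tolerates, on every graph (Theorem 3). At an equilibrium with semialgebraic input sets, these results give a necessary and sufficient version of weak non-interference (Corollary 1).

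## 2 Preliminaries

In this section, we fix notation, describe the networks considered, and define the centralized benchmark.

### 2.1 Notation

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|$ for the supremum of $|\cdot|$ over time. Vector inequalities hold entrywise, $\mathbf 1$ is the all-ones vector, and $\chi(t)=\min\{\max\{t,0\},1\}$. All signals are measurable.

### 2.2 Networked Dynamic System Model

Node $i\in[n]=\{1,\dots,n\}$ has incoming neighbors $\mathcal N_i^+$ and dynamics

$$\dot x_i=f_i(x_i,x_{\mathcal N_i^+})+g_i(x_i)u_i+w_i,\qquad u_i\in\mathcal U_i, \tag{1}$$

where $\mathcal U_i$ is compact and convex and $w_i$ is a disturbance. We stack (1) as $\dot x=F(x,u)+w$, with $\mathcal U=\prod_i\mathcal U_i$. Messages may cross an edge in either direction, and hop distances ignore direction. Each node has a scalar constraint function $h_i(x_i)$, with $h_i\equiv1$ if it has no requirement. The functions $f_i,g_i,h_i$ are continuously differentiable, and $h=(h_1,\dots,h_n)$.

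A *nominal trajectory* is a solution $(x^*(t),u^*(t))$, $t\in\mathbb R$, with $w=0$ and $h^*(t):=h(x^*(t))\ge0$. A constant one is an *operating point*. Let $\mathcal V$ be the convex set of signals $v$ with $u^*(t)+v(t)\in\mathcal U$ for all $t$. Put

$$A(t)=\partial_xF(x^*,u^*),\qquad B(t)=\partial_uF(x^*,u^*),\qquad C(t)=\partial h(x^*).$$

The matrices $B$ and $C$ are block diagonal, and $A$ couples only neighbors. Let $\Phi$ be the transition matrix of $A$.

**Assumption 1.** The set $\mathcal U$ has diameter at most one, and there is $L\ge1$ such that the following hold at all times.

(a) We have $|A|,|B|,|C|\le L$, and $C$ is $L$-Lipschitz in time. For $|z|\le1$ and $u^*+v\in\mathcal U$,

$$|F(x^*+z,u^*+v)-F(x^*,u^*)-Az-Bv|\le L|z|(|z|+|v|),$$
$$|h(x^*+z)-h^*-Cz|\le L|z|^2.$$

(b) There is an $L$-Lipschitz signal $\nu$ with $|\nu|\le L$ and $C\nu+Lh^*\ge\mathbf 1$.

(c) We have $|\Phi(t,t')|\le Le^{-(t-t')}$ for $t\ge t'$.

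Assumption 1 holds throughout. The diameter and decay rate are normalized by choosing units. Parts (a) and (b) hold for some $L$ whenever the data are twice continuously differentiable, $x^*$ is bounded, and $\nabla h_i\ne0$ where $h_i=0$. In that case, take $\nu_i$ to be a large multiple of $\nabla h_i(x_i^*)$. Part (c) is exponential stability, and any stabilizing local feedback may be included in $f_i$. No bound on the size or degree of the graph is imposed.

### 2.3 Safety Definitions

The hard limit of each node lies a *headroom* $\sigma>0$ beyond the limit respected by the nominal trajectory:

$$\mathcal C_i=\{x_i:h_i(x_i)\ge-\sigma\},\qquad \mathcal C=\mathcal C_1\times\dots\times\mathcal C_n .$$

**Definition 1.** The nominal trajectory is *$(\delta,\sigma,\rho)$-protectable with warning $T\ge0$* if the following holds for every $t_0$ and every $w$ with $\|w\|\le\delta$ that vanishes before $t_0+T$. There is $v\in\mathcal V$ with $\|v\|\le\rho$ such that the solution of (1) with $u=u^*+v$ and $x(t_0)=x^*(t_0)$ stays in $\mathcal C$ for all $t\ge t_0$.

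The input may depend on the entire disturbance, including its future. Thus, the definition covers every controller that leaves the network undisturbed until $t_0$. We call $\eta=\sigma/\delta$ the *relative headroom* and $\Gamma=\rho/\delta$ the *gain*.

**Definition 2.** For $\eta\in(0,1]$, the *warning time* $T(\eta)\in[0,\infty]$ is the infimum of those $T$ for which some $\Gamma\ge1$ makes the trajectory $(\delta,\eta\delta,\Gamma\delta)$-protectable with warning $T$ for all sufficiently small $\delta$.

### 2.4 Problem Statement

We seek the warning time and gain that a network requires. We also seek a causal, decentralized control law that competes with Definition 1 and keeps the nominal input until a node is threatened.

## 3 Limits of Safety in Networked Dynamic Systems

For a given initial time $t_0$, let $(\mathcal Sp)(t)=\int_{t_0}^t\Phi(t,r)p(r)\,dr$, so that $\|\mathcal Sp\|\le L\|p\|$. We first bound the effect of the nonlinear terms.

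**Lemma 1.** *Let $x(t_0)=x^*(t_0)$, $u=u^*+v$ with $v\in\mathcal V$, and $\|v\|,\|w\|\le\rho\le1/(24L^5)$. Then the solution exists for all $t\ge t_0$, and*

$$|h(x)-h^*-C\mathcal S(Bv+w)|\le21L^7\rho^2 .$$

*If $v$ and $w$ tend to zero, so does $x-x^*$.*

*Proof.* Write $z=x-x^*=\mathcal S(Bv+w+e)$, where $e$ is the first remainder in Assumption 1(a). While $|z|\le3L^2\rho$, we have $|e|\le12L^5\rho^2\le\rho/2$, and hence $|z|\le\frac52L^2\rho$. These bounds therefore hold for all time. The stated error is at most $L^2\|e\|+L\|z\|^2\le21L^7\rho^2$.

If $v,w\to0$, then $m=\limsup|z|$ satisfies $m\le L^2m^2$. Since $L^2m<1$, we get $m=0$. ∎

### 3.1 Non-Interference at Every Rate

Help must build up from nothing, so we examine inputs of the form $e^{st}v(t)$ with $s\ge0$. Their linear response is $e^{st}(\mathcal R_sv)(t)$, where

$$(\mathcal R_sv)(t)=\int_{-\infty}^te^{-s(t-r)}\Phi(t,r)B(r)v(r)\,dr .$$

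The signal $\xi=\mathcal R_sv$ solves $\dot\xi=(A-sI)\xi+Bv$. Assumption 1 gives the operator bounds

$$\|\mathcal R_s\|\le L^2,\qquad \|\mathcal R_s-\mathcal R_{s'}\|\le L^2\Big|\frac1{1+s}-\frac1{1+s'}\Big|. \tag{2}$$

**Definition 3.** The *non-interference margin* at rate $s$ is

$$\mu(s)=\sup_{v\in\mathcal V}\ \inf_{t\in\mathbb R}\ \min_{i\in[n]}\ \big[h^*(t)+C(t)(\mathcal R_sv)(t)\big]_i .$$

The *interference rate* $s_*$ is the least $s\ge0$ with $\mu(s)=0$, or $\infty$ if there is none.

The function $\mu$ is nonnegative because $0\in\mathcal V$, and it is continuous by (2). At an operating point,

$$\mu(s)=\max_{v\in\mathcal U-u^*}\ \min_i\ [h^*+G(s)v]_i,\qquad G(s)=C(sI-A)^{-1}B. \tag{3}$$

Constant signals give one inequality in (3). For the other, average $\dot\xi=(A-sI)\xi+Bv$ over $[0,t]$ and take a limit point as $t\to\infty$. When the input sets are polytopes, (3) is a linear program.

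For large $s$, we have $G(s)=CB/s+CAB/s^2+\cdots$. The off-diagonal blocks of $CAB$ are the vectors $a_{ij}=\mathcal L_{g_j}\mathcal L_{f_i}h_i$ of Butler and Paré [2023]. Their weak non-interference places the vectors acting on each input in an open half-space. The condition $\mu(s)>0$ imposes a joint half-space requirement on the whole series, which accounts for paths of every length and for saturated inputs.

### 3.2 Warning Time

The next lemma shows that any protecting controller yields a single signal that helps all nodes at once. We call this signal a *ramp*. Let $\kappa=1/(3L^2)$.

**Lemma 2.** *Let the trajectory be $(\delta,\sigma,\rho)$-protectable with warning $T$, where $24L^7\rho^2\le\sigma\le\delta\le\rho$. For every $t_0$ there is $v\in\mathcal V$ with $\|v\|\le\rho$ such that $z=\mathcal SBv$ satisfies*

$$2h^*(t)+C(t)z(t)\ge\big(\kappa\delta\,\chi(t-t_0-T)-2\sigma\big)\mathbf 1,\qquad t\ge t_0. \tag{4}$$

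*Proof.* Abbreviate $\chi=\chi(t-t_0-T)$, and set $d=-\kappa\delta\chi\nu$ and $w=\dot d-Ad$. Then $w$ vanishes before $t_0+T$, $\|w\|\le\kappa\delta(2L+L^2)\le\delta$, and $\mathcal Sw=d$.

Let $v$ protect against $w$. By Lemma 1, $h^*+Cz+Cd\ge-2\sigma\mathbf 1$. By Assumption 1(b),

$$Cd\le-\kappa\delta\chi(\mathbf 1-Lh^*)\le h^*-\kappa\delta\chi\mathbf 1 .$$

Combining these inequalities gives (4). ∎

For the converse, we start with a tiny, rapidly growing input and slowly lower its growth rate to zero. The tracking estimate is a dwell-time argument, as in [Morse, 1996]. Define

$$\Gamma_\varepsilon=\frac{2L^2}{\varepsilon}\,(2L)^{56L^8/\varepsilon^2}.$$

**Lemma 3.** *Let $\eta,\varepsilon\in(0,1]$, $S>0$, and $T\ge0$. Suppose that $\mu>\varepsilon$ on $[0,S]$ and*

$$S\Big(T+\frac{\eta}{4L^2}\Big)\ge\ln\frac{48L^{10}}{\eta\varepsilon^2}. \tag{5}$$

*Then the trajectory is $(\delta,\eta\delta,\Gamma_\varepsilon\delta)$-protectable with warning $T$ for every $\delta\le\eta/(42L^7\Gamma_\varepsilon^2)$.*

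*Proof.* Put $\theta=\varepsilon/(6L^2)$, $m=\lceil L^2/\theta\rceil$, and $K=m(m+1)\le56L^8/\varepsilon^2$.

*Step 1: a chain of helpful signals.* We construct pairs $(s_k,v_k)\in[0,S]\times\mathcal V$ for $0\le k\le K$, with $s_0=S$ and $s_K=0$, such that $\xi_k=\mathcal R_{s_k}v_k$ satisfies

$$\|\xi_{k+1}-\xi_k\|\le\theta,\qquad h^*+C\xi_k\ge(\varepsilon-L\theta)\mathbf 1. \tag{6}$$

Let $1/(1+s)$ increase from $1/(1+S)$ to $1$ in $m$ equal steps. At each of these rates, choose a signal whose margin in Definition 3 is at least $\varepsilon$. To pass from one choice to the next, first change the rate and keep the signal. Then move to the new signal along a line segment in $m$ equal steps. The first part of (6) follows from (2) and the diameter bound. The second holds at both ends of each segment, and hence along it.

*Step 2: following the chain.* Define $T_0\le T_1$ by

$$e^{ST_0}=6L^5/\varepsilon,\qquad e^{ST_1}=48L^{10}/(\eta\varepsilon^2).$$

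Starting at $t_0$, let $(s(t),v(t))=(s_k,v_k(t))$ during stage $k$. Stage $0$ lasts $T_1$, stage $K$ lasts forever, and every other stage lasts $\ln(2L)/(1+s_k)$. Let

$$\dot\zeta=(A-s(t)I)\zeta+Bv,\qquad\zeta(t_0)=0,$$

so that $|\zeta|\le L^2$. At time $r$ after the start of stage $k$, the error $|\zeta-\xi_k|$ is at most $Le^{-(1+s_k)r}$ times its value at that start.

In stage $0$, the error is therefore at most $L^3e^{-ST_0}=\theta$ from time $t_0+T_0$ on. By induction and (6), each later stage starts with error at most $2\theta$ and has error at most $2L\theta$ throughout. If the stage is finite, it ends with error at most $\theta$. Thus,

$$h^*+C\zeta\ge(\varepsilon-3L^2\theta)\mathbf 1=\tfrac\varepsilon2\mathbf 1,\qquad t\ge t_0+T_0. \tag{7}$$

*Step 3: the input.* Let $\dot\Lambda=s(t)\Lambda$ with $\Lambda(t_0)=\eta\varepsilon/(24L^8)$. Then $\Lambda$ is nondecreasing and $\Lambda(t_0+T_1)=2L^2/\varepsilon$. Each later stage multiplies $\Lambda$ by at most $2L$, so $\Lambda\le\Gamma_\varepsilon$.

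Apply $u=u^*+\delta\Lambda v$. This input is admissible because $\delta\Lambda\le1$, and its linear response is $\delta\Lambda\zeta$. Since $h^*\ge\delta\Lambda h^*\ge0$, the bound $|\zeta|\le L^2$ and (7) show that the entries of $h^*+\delta\Lambda C\zeta$ are

- at least $-\eta\delta/4$ before $t_0+T_0$,
- nonnegative from $t_0+T_0$ on, and
- at least $L^2\delta$ from $t_0+T_1$ on.

The disturbance satisfies $|C\mathcal Sw|\le L^2\delta\,\chi(t-t_0-T)$. By (5), this is at most $\eta\delta/4$ before $t_0+T_1$. The linear prediction of $h(x)$ is therefore always at least $-\eta\delta/2$. By Lemma 1, its error is at most $21L^7\Gamma_\varepsilon^2\delta^2\le\eta\delta/2$. ∎

These lemmas determine the warning time.

**Theorem 1.** *Let Assumption 1 hold. If $s_*=0$, then $T(\eta)=\infty$ for all $\eta<1/(6L^2)$. If $0<s_*\le\infty$, then*

$$\lim_{\eta\to0}\frac{T(\eta)}{\ln(1/\eta)}=\frac1{s_*}.$$

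*Proof.* For $0<S<s_*$, continuity gives $\varepsilon\in(0,1]$ with $\mu>\varepsilon$ on $[0,S]$. By Lemma 3, $T(\eta)\le S^{-1}\ln(48L^{10}/(\eta\varepsilon^2))$. Letting $\eta\to0$ and then $S\uparrow s_*$ gives the upper bound.

For the lower bound, let $T$ and $\Gamma$ be as in Definition 2, and fix $\delta$ small enough for Lemma 2. For each integer $k$, let $v^k$ be a ramp starting at time $k$, with response $z^k$. Fix $s>0$ and define

$$\omega_k(t)=\tfrac12(1-e^{-s})e^{-s(t-k)}\quad(t\ge k),\qquad \omega_k(t)=0\quad(t<k).$$

The sum $\Omega=\sum_k\omega_k$ lies in $[e^{-s}/2,1/2]$, so $v=\sum_k\omega_kv^k$ belongs to $\mathcal V$. Termwise integration gives $\mathcal R_sv=\sum_k\omega_kz^k$.

The indices $k\le t-T-1$ carry at least a fraction $e^{-s(T+2)}$ of $\Omega(t)$, and $\chi(t-k-T)=1$ for each of them. By (4),

$$h^*+C\mathcal R_sv\ \ge\ \sum_k\omega_k(2h^*+Cz^k)\ \ge\ \Omega\,\delta\big(\kappa e^{-s(T+2)}-2\eta\big)\mathbf 1 .$$

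Since also $\mu\ge0$, it follows that

$$\mu(s)\ge\tfrac12\delta e^{-s}\big(\kappa e^{-s(T+2)}-2\eta\big).$$

This extends to $s=0$ by continuity. If $s_*<\infty$, taking $s=s_*$ gives $\eta\ge e^{-s_*(T+2)}/(6L^2)$, which proves both remaining claims. ∎

### 3.3 The Price of Interference

The gain in Lemma 3 does not depend on the graph, but it grows quickly as the margin shrinks. This growth is unavoidable.

**Theorem 2.** *Let $\eta,\varepsilon\in(0,1]$ and $S=4L^2\eta^{-1}\ln(48L^{10}/(\eta\varepsilon^2))$.*

*(i) Under Assumption 1, if $\mu>\varepsilon$ on $[0,S]$, then the trajectory is $(\delta,\eta\delta,\Gamma_\varepsilon\delta)$-protectable without warning for all $\delta\le\eta/(42L^7\Gamma_\varepsilon^2)$. Here $\Gamma_\varepsilon\le\exp(c/\varepsilon^2)$, where $c$ depends only on $L$.*

*(ii) Fix $\eta\le1/8$ and $L=8$. For every sufficiently small $\varepsilon$, there is a linear network on a directed path that satisfies the hypotheses of (i) and has the following property. For every $\delta>0$, $(\delta,\eta\delta,\Gamma\delta)$-protectability without warning requires*

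$$\Gamma\ge2^{\,1/(28800\varepsilon^2)-8}.$$

*Proof.* Part (i) is Lemma 3 with $T=0$.

For (ii), let $m=\lfloor1/(28800\varepsilon^2)\rfloor\ge3$ and $n=18m$. Take nodes $0,\dots,n$ with $u_i\in[-\frac12,\frac12]$ and undisturbed dynamics

$$\dot p_i=2(u_i-p_i),\qquad \dot q_i=2(u_i-q_i-\beta_ip_{i-1}),\qquad h_i=q_i,\qquad\beta_i=3-i/n .$$

Node $0$ has only the state $p_0$, and $h_0\equiv1$. The operating point is the origin. Since $|e^{At}|\le(1+6t)e^{-2t}$, Assumption 1 holds with $L=8$, taking $\nu$ to be the indicator of the $q$-coordinates.

*The margin.* With $\lambda=2/(s+2)$, we have $[G(s)v]_i=\lambda(v_i-\lambda\beta_iv_{i-1})$ for $i\ge1$. Let $j$ be the number of indices $i\ge1$ with $\lambda\beta_i>1$. Set $a_j=0$ and solve

$$a_i-\lambda\beta_ia_{i-1}=1\qquad(1\le i\le n)$$

forward and backward from $j$. For $r\ge0$, the factors that occur satisfy

$$\lambda\beta_{j+1+r}\le\frac{\beta_{j+1+r}}{\beta_{j+1}}\le e^{-r/(3n)},\qquad \frac1{\lambda\beta_{j-r}}\le\frac{\beta_j}{\beta_{j-r}}\le e^{-r/(3n)} .$$

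Each $|a_i|$ is a sum of products of consecutive factors of one kind, with at most one product of each length. Hence

$$|a_i|\le\sum_{k\ge0}e^{-k(k-1)/(6n)}\le2+\tfrac12\sqrt{6\pi n}\le3\sqrt n .$$

The input $v=a/(6\sqrt n)$ gives $\mu(s)\ge1/(36\sqrt n)$ for $s\le10$. The input $v=\frac12\mathbf 1$ gives $\mu(s)\ge1/(2s+4)$ for $s\ge10$. Thus $\mu>1/(40\sqrt n)\ge\varepsilon$ on $[0,18\sqrt n]$. This interval contains $[0,S]$ when $\varepsilon$ is small.

*The gain.* Add the disturbance $-\delta$ to every $\dot q_i$ from time $0$. Suppose that an input with $\|u\|\le\Gamma\delta$ keeps every $q_i\ge-\eta\delta$. Define the order-preserving operator

$$(Ey)(t)=\int_0^t2e^{-2(t-r)}y(r)\,dr .$$

Then $E_k:=E^k1$ is the distribution function of a sum of $k$ independent exponential variables with mean $1/2$. We have $p_i=Eu_i$, so $|p_i|\le\Gamma\delta$. Safety means that

$$p_i\ge\beta_iEp_{i-1}+\tfrac\delta2E_1-\eta\delta .$$

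Let $\pi_0=1$ and $\pi_k=\beta_n\cdots\beta_{n-k+1}$, so that $2\pi_{k-1}\le\pi_k\le3\pi_{k-1}$. Iterating the last inequality gives

$$
\begin{aligned}
\frac{p_n}{\delta}&\ge-3^n\Gamma E_n+\sum_{k=0}^{n-1}\pi_k\big(\tfrac12E_{k+1}-\eta E_k\big)\\
&\ge-3^n\Gamma E_n-\eta+\big(\tfrac12-3\eta\big)\sum_{k=1}^n\pi_{k-1}E_k .
\end{aligned}
$$

At time $t=m$, Markov's inequality gives $E_m\ge1/2$. At the same time, $E_n\le(2m)^n/n!\le(e/9)^n\le3^{-n}$. Keeping only the term $k=m$, we obtain $\Gamma\ge-\Gamma-\frac18+2^{m-5}$. Therefore $\Gamma\ge2^{m-7}$. ∎

## 4 Collaborative Safety with One-Bit Alarms

In this section, we turn an arbitrary protecting controller into a decentralized one. Running a ramp everywhere and forever would abandon the nominal trajectory. Instead, nodes start ramps near an alarm and let them fade in space and time.

### 4.1 Algorithm Construction

Suppose the trajectory is $(\delta,\sigma,\rho)$-protectable without warning. Set

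$$\tau=\frac\sigma\delta,\qquad b=\frac{\sigma}{16L^4\rho},\qquad R=\Big\lceil\frac{4L}{b^2\tau}\Big\rceil=\Big\lceil\frac{1024L^9\rho^2\delta}{\sigma^3}\Big\rceil,\qquad T_a=\frac{\ln(1/b)}{b}. \tag{8}$$

The network starts at $x(0)=x^*(0)$, and the sampling times are $t_k=k\tau$ for $k\ge0$. Let $v^k$ be a ramp from Lemma 2 starting at $t_k$, with response $z^k$. The ramps are computed offline, and node $i$ stores only its own components $v_i^k$. At an operating point, time shifts of a single ramp suffice.

At time $t_k$, node $i$ chooses an amplitude $a_{ik}\ge0$. Its *level* and input are

$$\ell_i(t)=\sum_{t_k\le t}a_{ik}e^{-b(t-t_k)},\qquad u_i(t)=u_i^*(t)+\frac18\sum_{t_k\le t}a_{ik}e^{-b(t-t_k)}v_i^k(t). \tag{9}$$

Help can temporarily hide a disturbance from a node that watches only $h_i$. Each node therefore also runs the observer

$$\dot{\hat x}_i=f_i(x_i,x_{\mathcal N_i^+})+g_i(x_i)u_i+x_i-\hat x_i,\qquad \hat x_i(0)=x_i(0).$$

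This requires sensing the 1-hop neighborhood state, as a first-order barrier filter does. The residual $r_i=x_i-\hat x_i$ satisfies $\dot r_i=-r_i+w_i$. Let

$$\bar r_i(t)=\max_{0\le t'\le t}e^{-(t-t')/2}|r_i(t')| .$$

Finally, node $i$ is *exposed* at $t_k$ if $h_i^*\le\delta$ somewhere in $[t_k,t_k+2]$. We treat the communication rounds at each sample as synchronous and instantaneous.

**Algorithm 1: Collaborative Alarms** (node $i$, time $t_k$)

1. Raise an alarm if either of the following holds.
   - (A) Node $i$ is exposed, $\ell_i(t_k^-)\le b$, and $h_i(x_i(t_k))\le h_i^*(t_k)-\sigma/8$.
   - (B) Node $i$ heard an alarm during $[t_k-T_a,t_k)$, and $\bar r_i(t_k)\ge\sigma/(40L^3)$.
2. For $2R$ rounds, SEND one bit to each neighbor. The bit is $1$ if node $i$ has raised an alarm or received a $1$ at this sample.
3. Set $d_{ik}=0$ if node $i$ raised an alarm. Otherwise, let $d_{ik}$ be the first round in which a $1$ arrived, or $\infty$ if none did. Node $i$ *hears* an alarm if $d_{ik}<\infty$.
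4. Set $a_{ik}=\max\{0,\ 1-d_{ik}/R-\ell_i(t_k^-)\}$, and apply (9) until $t_{k+1}$.

Steps 2 and 3 are ordinary flooding. They compute the distance to the nearest alarm whenever it is at most $2R$.

### 4.2 Algorithm Guarantees

**Theorem 3.** *Under Assumption 1, let the trajectory be $(\delta,\sigma,\rho)$-protectable without warning, where*

$$1344L^7\rho^2\le\sigma\le\delta\le\rho .$$

*Then, for every disturbance with $\|w\|\le\delta/(288L^5)$, Algorithm 1 started from $x(0)=x^*(0)$ has the following properties.*

*(i) The input is admissible, $\|u-u^*\|\le\rho$, and $x(t)\in\mathcal C$ for all $t\ge0$.*

*(ii) The input equals $u^*$ until some exposed node has $h_i(x_i)\le h_i^*-\sigma/8$.*

*(iii) A node keeps its nominal input as long as no disturbance has acted within $2R$ hops of it.*

*(iv) If $w(t)\to0$, then only finitely many alarms occur, and $u-u^*$ and $x-x^*$ tend to zero.*

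By (8), the radius depends only on $L$, the relative headroom, and the gain.

*Proof.* Let $y=C\mathcal Sw$ and $D=\delta/(96L^2)$. Assumption 1 gives

$$|y|\le D,\qquad|\dot y|\le3L^3\|w\|\le D. \tag{10}$$

*Step 1: local ramps superpose.* The estimates in this step hold for every sequence of alarms. By the amplitude rule,

$$\ell_i(t_k)=\max\{\ell_i(t_k^-),\,1-d_{ik}/R\}. \tag{11}$$

By induction, $0\le\ell_i\le1$, and the levels of neighbors differ by at most $1/R$. Their amplitudes therefore differ by at most $2/R$. Convexity of $\mathcal U_i$ shows that (9) is admissible, with $\|u-u^*\|\le\rho/8$. In particular, Lemma 1 applies.

Let $Q_k$ multiply the block of each node $i$ by $a_{ik}$, and put

$$\hat z=\sum_{t_k\le t}e^{-b(t-t_k)}Q_kz^k .$$

This signal is continuous because $z^k(t_k)=0$. Since $B$ is block diagonal,

$$\dot{\hat z}=A\hat z+8B(u-u^*)-b\hat z+\sum_{t_k\le t}e^{-b(t-t_k)}(Q_kA-AQ_k)z^k .$$

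We have $|z^k|\le L^2\rho$, and hence $|\hat z_i|\le L^2\rho\,\ell_i$. We also have $|Q_kA-AQ_k|\le2L/R$ and $\sum_{t_k\le t}e^{-b(t-t_k)}\le2/(b\tau)$. The last two terms in the display are thus bounded in total by

$$L^2\rho\Big(b+\frac{4L}{Rb\tau}\Big)\le2L^2\rho b .$$

It follows that $|C\mathcal SB(u-u^*)-\frac18C\hat z|\le L^4\rho b/4=\sigma/64$. The error in Lemma 1 is also at most $\sigma/64$, so

$$\big|h(x)-h^*-y-\tfrac18C\hat z\big|\le\sigma/32. \tag{12}$$

In particular,

$$\ell_i(t_k^-)\le b\quad\Longrightarrow\quad|h_i(x_i)-h_i^*-y_i|<\sigma/16\ \text{ at }t_k. \tag{13}$$

Since $C$ is block diagonal, we may sum the $i$th entries of (4) with weights $a_{ik}e^{-b(t-t_k)}$. Using (12) and $\kappa\delta/8=4D$, we obtain

$$h_i(x_i)\ge\tfrac34h_i^*+y_i+4DM_i-\tfrac9{32}\sigma, \tag{14}$$

where

$$M_i(t)=\sum_{t_k\le t}a_{ik}e^{-b(t-t_k)}\chi(t-t_k)\ge0 .$$

*Step 2: nearby residuals bound the disturbance response.* Fix $i$. Let $\Theta$ multiply the block of node $j$ by $\max\{0,1-2\operatorname{dist}(i,j)/R\}$. Differentiation verifies the identity

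$$\Theta\mathcal Sw=\Theta r+\mathcal S\big((A+I)\Theta r\big)+\mathcal S\big((\Theta A-A\Theta)\mathcal Sw\big).$$

Let $P_i(t)$ be the largest $\bar r_j(t)$ within $R/2$ hops of $i$. Then $|\Theta r(t')|\le P_i(t)e^{(t-t')/2}$ for $t'\le t$. The first two terms of the identity are therefore bounded in total by $5L^2P_i(t)$. The third is bounded by $2L^3\|w\|/R$. Since $R\ge1024L^9\delta/\sigma$,

$$|y_i(t)|\le5L^3P_i(t)+\sigma/32. \tag{15}$$

*Step 3: every deficit is detected.* We claim that if node $i$ is exposed at $t_k$, then

$$y_i(t_k)\ge-\sigma/4\qquad\text{or}\qquad\ell_i(t_k)\ge1/2. \tag{16}$$

An alarm within $R/2$ hops at $t_k$ gives the second alternative by (11). Suppose there is no such alarm.

If $\ell_i(t_k^-)\le b$, then the failure of rule (A) and (13) give the first alternative.

If $\ell_i(t_k^-)>b$, then (11) shows that an alarm occurred within $R$ hops of $i$ during $[t_k-T_a,t_k)$. Every node within $R/2$ hops of $i$ heard it. Rule (B) fails at all these nodes, so $P_i(t_k)<\sigma/(40L^3)$. Now (15) gives the first alternative.

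*Step 4: safety.* Fix $i$ and $t$. If $h_i^*(t)>\delta$, then (10) and (14) give $h_i(x_i(t))>-\sigma$. Otherwise, node $i$ is exposed at every sampling time in $[t-2,t]$.

Let $t_m\le t$ be the last sampling time with $y_i(t_m)\ge-\sigma/4$. It exists because $y(0)=0$. By (10),

$$y_i(t)\ge-\sigma/4-D\tau-D\chi(t-t_{m+1}). \tag{17}$$

We show that $4M_i(t)\ge\chi(t-t_{m+1})$. This is immediate if $t<t_{m+1}$. Otherwise, let $t'=t_{m+1}$ when $t-t_{m+1}\le2$, and let $t'$ be a sampling time in $[t-2,t-1]$ when $t-t_{m+1}>2$. The latter exists because $\tau\le1$.

In both cases $t'>t_m$, node $i$ is exposed at $t'$, and $\chi(t-t')=\chi(t-t_{m+1})$. By (16), $\ell_i(t')\ge1/2$. Therefore

$$M_i(t)\ge\ell_i(t')\,e^{-2b}\,\chi(t-t')\ge\tfrac14\chi(t-t_{m+1}).$$

Combining this with (14), (17), and $D\tau\le\sigma/96$ gives

$$h_i(x_i(t))\ge-\big(\tfrac14+\tfrac1{96}+\tfrac9{32}\big)\sigma>-\sigma .$$

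This proves (i).

*Step 5: the remaining claims.* Rule (B) requires an earlier alarm, which proves (ii).

By (13), an alarm at node $i$ requires $y_i<-\sigma/16$ or $\bar r_i\ge\sigma/(40L^3)$. By (15), both are impossible if no disturbance has acted within $R/2$ hops of $i$. An alarm changes inputs only within $R$ hops, which proves (iii).

If $w\to0$, then $y\to0$ and $\bar r\to0$, so the alarms stop. Claim (iv) follows from (9) and Lemma 1. ∎

At an operating point, we obtain an exact test for collaborative safety.

**Corollary 1.** *Consider an operating point that satisfies Assumption 1 and has semialgebraic input sets, such as polytopes or balls. The following are equivalent.*

*(a) For every real $s\ge0$, some $v\in\mathcal U-u^*$ satisfies $h^*+G(s)v>0$.*

*(b) For every $\eta\in(0,1]$, there is $\Gamma$ such that the point is $(\delta,\eta\delta,\Gamma\delta)$-protectable without warning for all small $\delta$.*

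*(c) For every $\eta\in(0,1]$, there are $\Gamma$ and $R$ such that Algorithm 1, with radius $R$ and suitable parameters, achieves this protection for all small $\delta$.*

*Proof.* Under (a), formula (3) shows that $\mu$ is positive, continuous, and semialgebraic on $[0,\infty)$. A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially [Bochnak et al., 1998, Proposition 2.6.2]. Applying this to $1/\mu$ gives $\mu(s)\ge c(1+s)^{-d}$ for some $c,d>0$. For fixed $\eta$, the rate $S$ in Theorem 2 is $O(\ln(1/\varepsilon))$. Hence $\mu>\varepsilon$ on $[0,S]$ for small $\varepsilon$, and (b) follows.

Under (b), let $\Gamma'\ge1$ be a gain for relative headroom $\eta/c_0$, where $c_0=288L^5$. Apply Theorem 3 to the triple $(c_0\delta,\eta\delta,\Gamma'c_0\delta)$. Its hypotheses hold for small $\delta$, and the radius in (8) does not depend on $\delta$. This gives (c).

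Finally, (c) implies $T(\eta)=0$ for all $\eta$. By Theorem 1, $s_*=\infty$, which is (a). ∎

## 5 Application: Networked SIS

We first consider the model used by Butler and Paré [2023],

$$\dot x_i=-(\gamma_i+u_i)x_i+(1-x_i)\sum_j\beta_{ij}x_j,\qquad u_i\in[0,\bar u_i],\qquad h_i=\bar x_i-x_i,$$

with $\gamma_i>0$ and $\beta_{ij}\ge0$. At an operating point with $0<x_i^*<1$ for all $i$, the matrix $A$ is Metzler and

$$(Ax^*)_i=-x_i^*\sum_j\beta_{ij}x_j^*<0 .$$

Thus $A$ is Hurwitz, and Assumption 1 holds after a change of units.

For every $s\ge0$, the matrix $G(s)=(sI-A)^{-1}\operatorname{diag}(x^*)$ is nonnegative. Its $(i,j)$ entry is positive exactly when $j=i$ or a directed path leads from $j$ to $i$. By (3), $s_*=\infty$ if every node at its limit is reachable from some node with $u_j^*<\bar u_j$, possibly itself. Otherwise $s_*=0$. For this model, the test in Corollary 1 is therefore a reachability check.

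A shared budget changes the answer. Let node 2 manage two districts $a$ and $b$, both of which infect node 1:

$$
\begin{aligned}
\dot x_1&=-(\tfrac12+u_1)x_1+(1-x_1)(2x_a+x_b),\\
\dot x_a&=-(\tfrac72+u_a)x_a+8(1-x_a)x_a,\\
\dot x_b&=-(\tfrac12+u_b)x_b+2(1-x_b)x_b .
\end{aligned}
$$

Here $u_1\in[0,1]$, $u_a,u_b\ge0$, and $u_a+u_b\le1$. The only constraint function is $h_1=\frac12-x_1$. At the operating point $x^*=(\frac12,\frac12,\frac12)$, $u^*=(1,\frac12,\frac12)$, we compute

$$G(s)v=\frac1{s+3}\Big(\frac{v_1}2+\frac{v_a}{2(s+4)}+\frac{v_b}{4(s+1)}\Big),\qquad \mu(s)=\frac{|s-2|}{8(s+1)(s+3)(s+4)} .$$

Moving the budget to district $a$ helps node 1 in the short run, and moving it to district $b$ helps in the long run. At rate $s_*=2$, neither helps. By Theorem 1, $T(\eta)\sim\frac12\ln(1/\eta)$.

In this example, the obstruction holds for admissible inputs of every size. For $x\in(0,1)^3$ and $w=0$, let

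$$V=\ln(4x_ax_b)-6\ln\big(2(1-x_1)\big).$$

While $x_1\le\frac12$, every admissible input gives

$$
\begin{aligned}
\dot V&\ge(5-8x_a-2x_b)+6\big(2x_a+x_b-\tfrac32\big)\\
&=4(x_a+x_b-1)\ \ge\ 2\ln(4x_ax_b)\ \ge\ 2V .
\end{aligned}
$$

Also $V\le\ln4$ in this region. Hence every trajectory that starts with $V>0$ exceeds the limit $x_1=\frac12$ in finite time.

For small $\vartheta>0$, the state $(\frac12-\frac{\vartheta}{12},\ \frac12-2\vartheta,\ \frac12+3\vartheta)$ has $V=\vartheta+O(\vartheta^2)>0$. Yet under $u=(1,1,0)$, it has

$$h_1=\vartheta/12,\qquad\dot h_1=\vartheta/4+O(\vartheta^2),\qquad\ddot h_1=\tfrac18+O(\vartheta).$$

At this state, the second-order barrier inequality holds strictly, and the single request is weakly non-interfering. A steady state with $h_1>0$ also exists, because $\mu(0)>0$. Nevertheless, no controller can keep $h_1\ge0$.

## 6 Conclusion

In this work, we have characterized collaborative safety near exponentially stable trajectories under small additive disturbances. The least real rate at which the nodes' needs interfere determines the asymptotic warning time, and the margin by which interference is avoided determines the worst-case gain. When protection without warning is possible in this regime, one-bit alarms achieve it up to a constant factor in the disturbance size, on every graph.

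The constants have not been optimized, and the ramps are computed centrally offline. Directions for future work include computing the ramps from private models, allowing communication delays, and treating disturbances that carry a nonlinear network far from its nominal trajectory.
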